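# The cost of aggregating side constraints into a single adjoint in optimization with on-the-fly model hyperreduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how side constraints affect the convergence order of optimization with hyperreduced models built on the fly. The method we analyze keeps all snapshots and all quadrature training points, and it solves the hyperreduced constrained problem at each iteration. Suppose there are $d$ design variables and $m$ side constraints, and let $t(D)>1$ solve $t^D(t-1)=1$. With one adjoint solve per iteration, the order is at least $t(d+m)$. For $m\le d/2$, the worst-case order is at most $t(d+m-4)$. With a separate adjoint for every constraint, the worst-case order lies between $t(d-m+1)$ and $t(d-m-1)$. A constraint therefore acts as one more design variable when its adjoint is aggregated and as one fewer when it is not. To leading order, one additional adjoint per iteration, rotated among the constraints, removes the cost of aggregation. The estimates hold for uniformly smooth models and need no condition on the geometry of the iterates.

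## 1. Introduction

The cost of optimizing a system governed by partial differential equations is usually dominated by solves of the high-dimensional model (HDM). On-the-fly methods reduce their number by building a reduced model from states and adjoints computed along the optimization path [1, 2, 3]. Empirical quadrature (EQP) [4] makes such models cheap to evaluate for nonlinear equations, and trust regions make the resulting methods globally convergent [5].

Wen and Zahr [6] extended this approach to side constraints through an augmented Lagrangian. Their method solves a single adjoint problem per iteration, however many constraints are present, because the multiplier estimate combines the constraints into one functional. They prove global convergence for each subproblem but give no rate. They also report no benefit from carrying snapshots between subproblems, and they suggest treating the constrained problem directly. We ask what the single adjoint costs: how many more HDM solves are needed than with the adjoint of every constraint?

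The closest results on convergence order concern problems without side constraints. Write $t(D,\alpha)$ for the root $t>1$ of
$$t^D(t-1)=\alpha,$$
and set $t(D)=t(D,1)$. The secant method for $D$ equations has order $t(D)$ if its points remain in general position [7, §11.3]. Griewank, Schlenkrich and Walther [8] obtained this order without that condition for a particular adjoint-based update of the Jacobian. Related updates were proposed for constrained optimization in [9]. For projection-based eigenvalue optimization, superlinear convergence is proved in [10, 11] for one parameter, and in [10] for several parameters when extra interpolation points are added. The idea that exact constraint Jacobians leave only $d-m$ directions to be learned comes from reduced Hessian methods [12].

These results do not settle our question. A hyperreduced model obeys no update formula. Moreover, its Lagrangian is affine in the multipliers and its state depends on the design alone, so it is unclear whether the multipliers should count as additional unknowns.

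We make three contributions. First, we prove convergence orders for a single-loop method that retains its training data. Second, we construct problems showing that these orders are sharp up to a bounded shift in dimension. In particular, the multipliers do count. Third, we show that rotating one extra adjoint among the constraints removes this cost to leading order. The results are as follows.

| Adjoints per iteration | Order is at least | Worst-case order is at most |
|---|---|---|
| $1$ | $t(d+m)$ | $t(d+m-4)$, for $m\le d/2$ |
| $2$ | $t(d,\tfrac12)$ | $t(d-m-1)$ |
| $m+1$ | $t(d-m+1)$ | $t(d-m-1)$ |

Section 2 states the optimization problem, and Section 3 describes the hyperreduced models. Section 4 presents the method and its convergence orders. Section 5 gives the worst-case examples. The two theorems are proved in the appendices.

## 2. Problem formulation

### 2.1. Governing equations

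As in [6], the residual, objective and side constraints are sums over elements $\Omega_e$ of a domain $\Omega$:
$$r=\sum_e r_e(u,\mu),\qquad f=\sum_e f_e(u,\mu),\qquad c=\sum_e c_e(u,\mu)\in\mathbb R^m .$$
Assembly operators are absorbed into $r_e$. The design $\mu$ lies in a bounded box $\mathcal C\subset\mathbb R^d$. We assume that $r(u,\mu)=0$ has a unique solution $u^\star(\mu)$, at which $\partial_u r$ is invertible. For a multiplier $\theta\in\mathbb R^m$, the adjoint $\lambda^\star(\mu,\theta)$ solves
$$(\partial_u r)^T\lambda=\nabla_u(f-\theta^Tc).$$

### 2.2. Optimization formulation

Set $J(\mu)=f(u^\star(\mu),\mu)$ and $C(\mu)=c(u^\star(\mu),\mu)$. The problem is
$$\underset{\mu\in\mathcal C}{\text{minimize}}\ J(\mu)\quad\text{subject to}\quad C(\mu)=0, \tag{1}$$
with Lagrangian $L(\mu,\theta)=J(\mu)-\theta^TC(\mu)$. We confine the multipliers to a box $\Theta=[-\bar\theta,\bar\theta]^m$. For $z=(\mu,\theta)\in Z=\mathcal C\times\Theta$, define
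$$F(z)=(\nabla_\mu L(z),\,C(\mu)),\qquad \chi(z)=P_Z(z-F(z))-z,$$
where $P_Z$ is the Euclidean projection. A zero of $\chi$ with $\theta$ in the interior of $\Theta$ is a Karush–Kuhn–Tucker (KKT) point of (1). Throughout, $n=d-m$.

## 3. Hyperreduction

### 3.1. Formulation

For a reduced basis $\Phi$ and weights $\rho\ge0$, let
$$\mathcal L_\rho(y,w,\mu,\theta)=\sum_e\rho_e\big[f_e-\theta^Tc_e-(\Phi w)^Tr_e\big](\Phi y,\mu).$$
The hyperreduced state $y$ solves $\nabla_w\mathcal L_\rho=0$, and the hyperreduced adjoint $w$ solves $\nabla_y\mathcal L_\rho=0$. As in [6], we assume that the state is unique and its Jacobian invertible for every model used. Evaluating the weighted sums at this state defines $\tilde J$ and $\tilde C$, and hence $\tilde L$, $\tilde F$ and $\tilde\chi$.

### 3.2. Training

Let $\Xi$ be a finite set of pairs $(\mu,\theta)$. A model is *trained on $\Xi$* if it satisfies two conditions.

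1. For each pair, there are $y,w$ with $u^\star(\mu)=\Phi y$ and $\lambda^\star(\mu,\theta)=\Phi w$.
2. The weights minimize $\sum_e\rho_e$ subject to $\rho\ge0$, $\sum_e\rho_e|\Omega_e|=|\Omega|$, and
$$\mathcal L_\rho=\mathcal L_{\mathbf 1},\qquad\nabla\mathcal L_\rho=\nabla\mathcal L_{\mathbf 1}\qquad\text{at each of these points }(y,w,\mu,\theta). \tag{2}$$

Equations (2) are the primal residual, adjoint residual, gradient, constraint and Lagrangian conditions of [6], with zero tolerances. The linear program is feasible because $\rho=\mathbf 1$ satisfies it.

**Lemma 1.** *If the model is trained on $\Xi$, then $\tilde L-L$ and its gradient in $(\mu,\theta)$ vanish on $\Xi$.*

*Proof.* The coordinates $(y,w)$ satisfy $\nabla_w\mathcal L_{\mathbf 1}=0$ and $\nabla_y\mathcal L_{\mathbf 1}=0$. By (2), they are the hyperreduced state and adjoint. At this point the value and $(\mu,\theta)$-gradient of $\mathcal L_\rho$ are those of $\tilde L$, and the value and $(\mu,\theta)$-gradient of $\mathcal L_{\mathbf 1}$ are those of $L$. They agree by (2). ∎

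## 4. A single-loop method based on hyperreduced models

### 4.1. The method

**Algorithm 1.** Choose $z_0\in Z$ and set $\Xi=\emptyset$. For $k=0,1,\dots$:

1. **HDM solves.** Choose $I_k\subset\{1,\dots,m\}$. Compute the state at $\mu_k$ and the adjoints for the multipliers $\theta_k$ and $\theta_k+\mathbf e_i$, $i\in I_k$.
2. **Model update.** Add these $1+|I_k|$ pairs to $\Xi$ and train model $k+1$ on $\Xi$.
3. **Step computation.** Let $z_{k+1}$ be any zero of $\tilde\chi_{k+1}$.

A zero exists by Brouwer's theorem. Any KKT point of the hyperreduced problem with multiplier in $\Theta$ qualifies, and finding one requires no HDM solve.

The adjoint is affine in $\theta$, so including $i$ in $I_k$ amounts to computing the adjoint of constraint $i$. The choice $I_k=\emptyset$ uses a single aggregated adjoint, as in [6].

Write $h_k=\tilde J_k-J$ and $g_k=\tilde C_k-C$. For $j<k$, Lemma 1 gives
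$$\tilde F_k(z_j)=F(z_j),\qquad\nabla g_{k,i}(\mu_j)=0\quad(i\in I_j). \tag{3}$$

### 4.2. Convergence order

**Assumption 1.** There is a constant $B\ge1$ with the following properties.

- **(A1)** The set $Z$ lies in the ball of radius $B$. The functions $J,C,\tilde J_k,\tilde C_k$ are bounded by $B$ in $C^3(\mathcal C)$.
- **(A2)** There is a zero $z^\star=(\mu^\star,\theta^\star)$ of $\chi$ with $\operatorname{dist}(\theta^\star,\partial\Theta)\ge1/B$, and $C'(\mu^\star)$ has a right inverse of norm at most $B$.
- **(A3)** The iterates satisfy $\|z_k-z^\star\|\le B\|\chi(z_k)\|$.

Condition (A1) asks for one more derivative than the uniform Hessian bounds in [6]. Condition (A3) is the usual error bound near a KKT point that satisfies linear independence of the active constraints and second-order sufficiency [13]. If such a point is the only zero of $\chi$, the bound holds on all of $Z$ for some $B$. The hyperreduced optimization problems themselves need not be nondegenerate.

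For $0<\epsilon<1/3$, let $\mathcal N(\epsilon)$ be the first $k$ with $\|z_k-z^\star\|\le\epsilon$. This is the number of HDM state solves used to reach accuracy $\epsilon$.

**Theorem 1.** *Under (A1), $\chi(z_k)\to0$. Under Assumption 1,*
$$\mathcal N(\epsilon)\le\frac{\ln\ln(1/\epsilon)}{\ln t}+K,$$
*where*

- *(a) $t=t(d+m)$ for any choice of the sets $I_k$, including $I_k=\emptyset$;*
- *(b) $t=t(n+P,\frac12)$ if every $P$ consecutive sets $I_k$ cover $\{1,\dots,m\}$;*
- *(c) $t=t(n+1)$ if $I_k=\{1,\dots,m\}$ for all $k$.*

*The constant $K$ depends only on $d$, $m$, $B$ and, in (b), $P$.*

*Proof.* See Appendix A. ∎

Taking the constraints one at a time gives $P=m$ in (b), which is the second row of the table.

**Remark 1.** On a fixed mesh, a model that keeps all its data may eventually become exact. The content of Theorem 1 is that $K$ does not depend on the number of elements or on the state dimension.

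**Remark 2.** The augmented Lagrangian subproblem of [6], with frozen multiplier $\theta^0$ and penalty $\tau$, has a primal-dual form in which $C$ is replaced by $C+(\theta-\theta^0)/\tau$ in the second component of $F$. The added term cancels in $\tilde F_k-F$. The proof of (a) therefore applies to this subproblem, and $\tau$ enters only through (A3).

**Remark 3.** With one adjoint per iteration, the basis of model $k$ needs at most $2k$ vectors. A vertex of the linear program then has at most $1+k(4k+d+m+1)$ nonzero weights.

## 5. Worst-case examples

### 5.1. Influence of retaining the training points

The quadrature rule in [6] is trained at the current point only. With that choice, convergence can be linear even when the basis is exact.

Take $d=1$, $m=0$, a scalar state and $\Phi=1$. Set
$$r_e=|\Omega_e|\big(u-\tfrac12\mu^2-E_e(\mu)\big),\qquad f_e=|\Omega_e|u.$$
For $k=1,\dots,M$, include one element of unit volume with $E_e=\frac12(\mu-2^{1-k})^2$ and two elements of half that volume with the opposite function. Then $J=\mu^2/2$.

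Train at $\mu=2^{1-k}$ alone. A rule supported on the $k$th large element is feasible, so an optimal rule uses only large elements. Their functions $E_e$ are nonnegative, and the residual condition singles out the $k$th. The resulting model has minimizer $2^{-k}$. Starting from $\mu_0=1$, the error is therefore only halved in each of $M$ steps, where $M$ is arbitrary.

### 5.2. Influence of the number of side constraints

**Theorem 2.** *In each case below there are constants $B$ and $K$, depending only on $d$ and $m$, with the following property. For every $\epsilon$ there is a problem and a run of Algorithm 1 that satisfy Assumption 1 and*
$$\|\mu_k-\mu^\star\|>\epsilon\qquad\text{for all }k\le\frac{\ln\ln(1/\epsilon)}{\ln t}-K .$$

- *(a) $I_k=\emptyset$, $1\le m\le d/2$, $d+m\ge4$, and $t=t(d+m-4)$.*
- *(b) $I_k=\emptyset$, $1\le m\le d/2$, the quadrature is exact, and $t=t(d+m-3,7)$.*
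- *(c) The sets $I_k$ are arbitrary, $m<d$, and $t=t(n-1)$.*

*Proof.* See Appendix B. ∎

In (a) and (b), each constraint is paired with one tangential direction, and the pair occupies three consecutive iterates. Their designs are collinear, so the third explores no new design direction. Its error is the product of a multiplier error and an error in the constraint Jacobian that the aggregated adjoints have not detected.

For fixed $\alpha$, we have $\ln t(D,\alpha)\sim(\ln D)/D$ as $D\to\infty$. For $1\le m\le d/2$ and $d\to\infty$, the worst-case coefficient of $\ln\ln(1/\epsilon)$ in the number of HDM solves is thus
$$(1+o(1))\frac{d+m}{\ln d}\ \text{ with one adjoint},\qquad(1+o(1))\frac{d-m}{\ln d}\ \text{ with all adjoints}.$$
With two adjoints it is at most $(1+o(1))\,d/\ln d$. Part (b) shows that the one-adjoint coefficient is already attained by plain Galerkin reduction.

## 6. Conclusion

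For $m\le d/2$, aggregating the side constraints into one adjoint raises the effective dimension from $d-m$ to $d+m$. To leading order, this multiplies the worst-case number of nonlinear solves by at most three, while dividing the adjoint solves per iteration by $m+1$. Retaining basis vectors alone does not give these orders. The quadrature training points must be retained too.

The analysis assumes uniformly smooth models and exact training equations. The additive constants have not been optimized, and we have not tested the method numerically. The exact orders within the stated intervals, the sharp one-adjoint order for $m>d/2$, and the sharpness of Theorem 1(b) remain open.

## Appendix A. Proof of the convergence orders

The first lemma bounds the diagonal of a triangular matrix that is close to low rank. The same device is used for greedy reduced bases in [14].

**Lemma 2.** *Let $A_1,\dots,A_N$ be linear maps on $\mathbb R^D$ and let $v_1,\dots,v_N\in\mathbb R^D$, all of norm at most $B\ge1$. Let $\sigma_j>0$ satisfy $\|A_kv_j\|\le\sigma_j$ for $j<k$. Then there is a set $T$ of at most $D$ indices with*
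$$\prod_{k=1}^N(\|A_kv_k\|+\sigma_k)\le(2B^2\sqrt N)^N\prod_{j\notin T}\sigma_j .$$

*Proof.* Choose unit vectors $w_k$ with $w_k^TA_kv_k=\|A_kv_k\|$. The matrix $(w_k^TA_kv_j)_{kj}$ has rank at most $D$. Add to column $j$ a vector that cancels the entries below the diagonal and increases the diagonal entry by $\sigma_j$. The entries of this vector are at most $\sigma_j$ in absolute value.

The resulting matrix is triangular, and its determinant is the left-hand side. Expand the determinant by multilinearity into $2^N$ terms. Terms with more than $D$ original columns vanish, and Hadamard's inequality bounds the others. ∎

**Lemma 3.** *Given an integer $D\ge0$ and $\alpha,K>0$, there are $\gamma\in(0,1)$ and $\bar\ell$ with the following property. If $\bar\ell\le\ell_0\le\ell_1\le\cdots$ is a finite sequence and*
$$\ell_N\ge\ell_0+\alpha\sum_{i=0}^{N-D-1}\ell_i-KN^2\quad\text{for every }N, \tag{4}$$
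*then $\ell_N\ge\gamma\ell_0t^N$, where $t=t(D,\alpha)$.*

*Proof.* Choose $N_1>D$ such that $\alpha\sum_{i=0}^{N-D-1}i^2\ge(K+1)N^2$ for $N>N_1$. Set $\gamma=t^{-N_1}/2$ and $\bar\ell=2N_1^2$.

We prove $\ell_N\ge\gamma\ell_0t^N+N^2$ by induction. For $N\le N_1$, this follows from $\ell_N\ge\ell_0$. For $N>N_1$, (4) gives
$$\ell_N\ge\ell_0+\gamma\ell_0(t^N-t^D)+N^2,$$
and $\gamma t^D\le1$. ∎

*Proof of Theorem 1.* The constants $K$, and those implied by $\lesssim$, depend only on $d,m,B,P$.

Let $G_k=\tilde F_k-F$. In case (c), append the entries of $\nabla g_k$ to $G_k$. These maps are uniformly bounded in $C^2(Z)$, and $G_k(z_j)=0$ for $j<k$ by (3). Since $P_Z$ is nonexpansive,
$$\|\chi(z_k)\|\le\|G_k(z_k)\|\lesssim\min_{j<k}\|z_k-z_j\|. \tag{5}$$
The right-hand side tends to zero because $Z$ is compact. This proves the first claim.

Now let $\delta_k=\|z_k-z^\star\|$. We consider only $k<\mathcal N(\epsilon)$, so $\delta_k>0$. By (A3) and (5), $\delta_k\le B\|G_k(z_k)\|$ for $k\ge1$.

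*Step 1: all but boundedly many iterations halve the best error.* Fix a small $\bar\delta\le1/(3B)$. Call $k\ge1$ *regular* if $\delta_k\le\bar\delta$ and $\delta_k\le\frac12\min_{j<k}\delta_j$.

By (5), the iterates with $\delta_k>\bar\delta/2$ are uniformly separated, so their number is bounded. For any other irregular $k\ge1$, there is $k'<k$ with $\delta_{k'}<2\delta_k\le\bar\delta$. Here $z_k\ne z_{k'}$ because $G_k(z_k)\ne0$. Let $w_k$ be the unit vector along $z_k-z_{k'}$. Since $\|z_k-z_{k'}\|\le3\delta_k$,
$$\|G_k'(z^\star)w_k\|\ge\frac1{3B}-K\bar\delta .$$
If $j<k$ is another such index, then $G_k$ vanishes at $z_j$ and $z_{j'}$, so $\|G_k'(z^\star)w_j\|\le K\bar\delta$. For small $\bar\delta$, the vectors $w_k$ are therefore uniformly separated on the unit sphere. The number of irregular indices is thus bounded in terms of $d,m,B,\bar\delta$.

*Step 2: a product inequality.* Take a run of consecutive regular indices and renumber it $0,\dots,N$. The constants in Steps 2 and 3 do not depend on $\bar\delta$. For $k\ge1$, put
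$$A_k=G_k'(z^\star),\qquad s_k=\frac{z_k-z_{k-1}}{\delta_{k-1}},\qquad\beta_k=\frac{\|G_k(z_k)\|}{\delta_{k-1}}+\delta_{k-1},\qquad x_k=B\beta_k\frac{\delta_{k-1}}{\delta_k}.$$
Then $\|s_k\|\le2$, $\beta_k\lesssim1$ and $x_k\ge1$. Taylor's theorem gives
$$\|A_ks_j\|\lesssim\delta_{j-1}\quad(j<k),\qquad\beta_k\lesssim\|A_ks_k\|+\delta_{k-1}.$$

Let $v_j$ be the orthogonal projection of $s_j$ onto a fixed subspace $V$. Suppose that numbers $\sigma_j$ satisfy
$$\|A_k(s_j-v_j)\|+\delta_{j-1}\lesssim\sigma_j\qquad(j_0\le j\le k\le N). \tag{6}$$
Apply Lemma 2 with a constant multiple of $\sigma_j$. This gives a set $T$ with $|T|\le\dim V$ and
$$\frac{\delta_N}{\delta_{j_0-1}}\prod_{k=j_0}^Nx_k\le e^{KN^2}\prod_{j_0\le j\le N,\ j\notin T}\sigma_j . \tag{7}$$

*Step 3: the three cases.* We derive (4) for $\ell_k=\ln(1/\delta_k)$. It is trivial for $N<j_0$. Since the $\delta_j$ decrease and are less than one, a product of them with at most $\dim V$ factors omitted is largest when the last $\dim V$ are omitted.

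In case (a), take $V=\mathbb R^{d+m}$, $j_0=1$ and $\sigma_j=\delta_{j-1}$. Then (7) gives (4) with $D=d+m$ and $\alpha=1$.

In cases (b) and (c), take $V=\ker C'(\mu^\star)\times\{0\}$, which has dimension $n$. Set $j_0=P+1$, with $P=1$ in (c). For $k\ge P$, each $\nabla g_{k,i}$ vanishes at one of $\mu_{k-P},\dots,\mu_{k-1}$. Together with $g_k(\mu_{k-1})=0$, this gives
$$\|\nabla g_k(\mu^\star)\|\lesssim\delta_{k-P},\qquad\|g_k(\mu_k)\|\lesssim\delta_{k-1}\delta_{k-P}. \tag{8}$$

The first estimate bounds the action of $A_k$ on the $\theta$-component of $s_j-v_j$. By (A2), the $\mu$-component has norm at most $B\|C'(\mu^\star)(\mu_j-\mu_{j-1})\|/\delta_{j-1}$. Every $\theta_j$ in the run is interior to $\Theta$, so $\tilde C_j(\mu_j)=0$ and $C(\mu_j)=-g_j(\mu_j)$. Taylor's theorem and (8) now yield
$$\|A_k(s_j-v_j)\|\lesssim\delta_{j-P}+\frac{\|g_{j-1}(\mu_{j-1})\|}{\delta_{j-1}}. \tag{9}$$

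In case (b), (8) and (9) show that (6) holds with $\sigma_j=\delta_{j-1-P}\,\delta_{j-2}/\delta_{j-1}$. The ratios $\delta_{j-2}/\delta_{j-1}$ exceed one, and their full product telescopes. Hence (7) gives
$$\delta_N^2\le\delta_N\delta_{N-1}\le e^{KN^2}\delta_0^2\prod_{i=0}^{N-n-P-1}\delta_i .$$
This is (4) with $D=n+P$ and $\alpha=\frac12$.

In case (c), both $g_k$ and $\nabla g_k$ vanish at $\mu_{k-1}$. The trapezoidal rule on the segment from $\mu_{k-1}$ to $\mu_k$ gives
$$\|g_k(\mu_k)\|\lesssim\delta_{k-1}\|\nabla g_k(\mu_k)\|+\delta_{k-1}^3\lesssim\delta_{k-1}^2\beta_k,$$
because $\nabla g_k$ is part of $G_k$. By (9), condition (6) holds with $\sigma_j=\delta_{j-2}x_{j-1}$. The factors $x_2,\dots,x_{N-1}\ge1$ on the right of (7) are absorbed by those on the left. Since $x_1\lesssim\delta_0/\delta_1$, we obtain
$$\delta_N\le e^{KN^2}\delta_0\prod_{i=0}^{N-n-2}\delta_i .$$
This is (4) with $D=n+1$ and $\alpha=1$.

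*Step 4: conclusion.* Decrease $\bar\delta$ so that $\ln(1/\bar\delta)\ge\bar\ell$. Inequality (4) holds on every initial segment of a run. By Lemma 3, a run of $N+1$ regular indices multiplies $\ln(1/\delta)$ by at least $\gamma t^N$.

Each run starts below all earlier errors, and Step 1 bounds the number of runs and of irregular indices. Therefore $\max_{j\le k}\ln(1/\delta_j)\gtrsim t^k$ for $K\le k<\mathcal N(\epsilon)$. The left-hand side is less than $\ln(1/\epsilon)$, which proves the theorem. ∎

## Appendix B. Proof of the lower bounds

We first prescribe the iterates, then construct model errors that produce them, and finally realize those errors within Algorithm 1. Implied constants depend only on $d$ and $m$. Fix a smooth function $\psi$ on $\mathbb R^d$ that equals one for $\|\mu\|\le\frac12$ and is supported in the open unit ball.

### B.1. The iterates

Write $\mu=(p,q)\in\mathbb R^n\times\mathbb R^m$, and take
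$$Z=[-1,1]^{d+m},\qquad J=\tfrac12\|p\|^2,\qquad C=q.$$
Then $\nabla L(z)=(p,-\theta,-q)$, and $F(z)=(p,-\theta,q)$ is a linear isometry. The only zero of $\chi$ is $z^\star=0$. Condition (A2) holds, and $\|\chi(z)\|=\|z\|$ for $\|z\|\le\frac12$.

If the model errors $h,g$ are small enough in $C^2$, then $\tilde\chi$ has only one zero. Indeed, by compactness its zeros lie near the origin, so they are zeros of $\tilde F$, and $\tilde F$ is injective.

Partition the integers into consecutive blocks indexed by $b$. In cases (a) and (b), block $b$ has three indices if $b\equiv i\pmod n$ for some $i\in\{1,\dots,m\}$, and one index otherwise. This uses $m\le n$. In case (c), all blocks have one index. Any $n$ consecutive blocks contain $D$ indices, where $D=d+m$ in (a) and (b), and $D=n$ in (c). Let $\kappa(b)$ be the last index of block $b$.

Set $a_k=\exp(-\Lambda t^k)$, with $t$ as in the theorem. We use only blocks that contain an index $k\ge-2D$, and negative indices are auxiliary. Take $\Lambda$ large, so that in particular $a_k\le\frac18$ and $a_k/a_{k-1}\le\frac18$ on these blocks.

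Choose vectors $p_b\in\mathbb R^n$ with
$$\langle p_b,p_{b'}\rangle=a_{\kappa(b)}^2\qquad(b-n<b'\le b). \tag{10}$$
On $n$ consecutive blocks, the prescribed Gram matrix has entries $\min\{a_{\kappa(b)}^2,a_{\kappa(b')}^2\}$ and is positive definite. Any $n-1$ vectors that realize its leading submatrix can be completed in $\mathbb R^n$. The $p_b$ therefore exist by induction.

For a block with one index, set $z_{\kappa(b)}=(p_b,0,0)$. For a block with three indices and $b\equiv i$, write $\kappa=\kappa(b)$ and set
$$z_{\kappa-2}=(p_b,\,a_{\kappa-2}\mathbf e_i,\,a_{\kappa-2}\mathbf e_i),\qquad z_{\kappa-1}=(p_b,\,a_{\kappa-1}\mathbf e_i,\,-a_{\kappa-1}\mathbf e_i),\qquad z_\kappa=(p_b,0,0).$$
Then $a_k\le\|\mu_k\|\le\|z_k\|\le2a_k$. It suffices to show that, for every $M$, the points $z_0,\dots,z_M$ are iterates of Algorithm 1 on a problem whose constants, including $\Lambda$, do not depend on $M$.

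### B.2. Two affine functions

Fix $k\ge1$ in block $b$. Put $\kappa=\kappa(b)$ and $R=a_{\kappa-D}$. Call $j$ *recent* if $\kappa-D<j<k$.

The first function is
$$W(z)=\langle\nabla L(z_k),z\rangle-\|p_b\|^2 .$$
It vanishes at every recent $z_j$. The terms in $p$ cancel by (10). The remaining term is $-\theta_k^Tq_j-q_k^T\theta_j$. It vanishes across blocks because they use different constraints, and within a block by the choice of signs. Also $\|\nabla W\|\lesssim a_k$ and $|W(z_k)|\lesssim a_k^2$.

For $b'<b$, define
$$\omega_{b'}(p)=\frac{\|p_{b'}\|^2-\langle p_{b'},p\rangle}{\|p_{b'}\|^2-\langle p_{b'},p_b\rangle}.$$
This function vanishes on blocks $b'-n+1,\dots,b'$ and equals one on block $b$. Its gradient has norm at most $2/a_{\kappa(b')}$.

The second function $\nu$ depends on whether $k$ is the first, second or third index of its block:
$$\nu=\omega_{b-1},\qquad\nu=\frac{\omega_{b-1}-q_i/a_{k-1}}{1-a_k/a_{k-1}},\qquad\nu=\omega_{b-1}-\frac{q_i+\theta_i}{2a_{k-2}}-\frac{q_i-\theta_i}{2a_{k-1}}.$$
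Here $q_i$ and $\theta_i$ are coordinates of $z$. In each case $\nu$ vanishes at the recent points, $\nu(z_k)=1$, and $\|\nabla\nu\|\lesssim1/a_{k-1}$. Moreover,
$$\text{either }\nu\text{ is independent of }\theta,\quad\text{or }W\text{ is independent of }\theta\text{ and }W(z_k)=0. \tag{11}$$
Property (11) keeps the model Lagrangians affine in $\theta$.

We will also use the following identity. If $\hat\nu$ is smooth and $\hat\nu(z_k)=1$, then
$$\nabla\big[\hat\nu\,\big(W-\tfrac12W(z_k)\hat\nu\big)\big](z_k)=\nabla L(z_k). \tag{12}$$

### B.3. Model errors in cases (a) and (c)

We construct $\phi_k(z)=h_k(\mu)-\theta^Tg_k(\mu)$ such that
$$\phi_k(z_j)=0,\quad\nabla\phi_k(z_j)=0\quad(j<k),\qquad\nabla\phi_k(z_k)=-\nabla L(z_k)\ne0. \tag{13}$$
The functions $h_k,g_k$ will be uniformly bounded in $C^3$, and uniformly small in $C^2$ for large $\Lambda$.

In case (c), $a_k/a_{k-1}=R$ and $W(z_k)=0$. Take $\phi_k=-\psi(\mu/R)\,\nu W$, so that $g_k=0$. The product $\nu W$ has a double zero at the recent points, and the cutoff removes all earlier ones. With (12), this gives (13). Since $|\nu W|\lesssim R^3$ for $\|\mu\|\le R$, scaling shows that the derivatives of order $l\le3$ are $O(R^{3-l})$.

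In case (a), put $R'=a_{\kappa-2D}$. Since $k\ge\kappa-2$,
$$\frac{a_k}{a_{k-1}}=a_{k+3-D}\le a_{\kappa+1-D}=R\,a_{\kappa+4-2D}\le RR'. \tag{14}$$
Define
$$\hat\nu=\omega_{b-n}\,\nu,\qquad\phi^0=-\hat\nu\,\big(W-\tfrac12W(z_k)\hat\nu\big).$$
By (11), $\phi^0=h^0-\theta^Tg^0$ for polynomials $h^0,g^0$ in $\mu$ of degree at most four. It has a double zero at every recent point.

For $\|\mu\|,\|\theta\|\le R'$, we have $|\hat\nu|\lesssim R'^2/(Ra_{k-1})$ and $|W|\lesssim a_kR'$. Thus $|\phi^0|\lesssim R'^4$ by (14). Both $h^0$ and $g^0$ are therefore $O(R'^3)$ for $\|\mu\|\le R'$.

For $\kappa-2D<j\le\kappa-D$, the factor $\omega_{b-n}$ vanishes at $\mu_j$. Hence $\phi^0(\mu_j,\cdot)\equiv0$, and $\xi_j=\nabla_\mu\phi^0(z_j)$ satisfies
$$\|\xi_j\|\lesssim\frac1R\cdot\frac{a_j}{a_{k-1}}\cdot a_ka_j\le R'a_j^2 .$$
We remove these gradients with small bumps:
$$\phi_k=\psi(\mu/R')\,\phi^0-\sum_{\kappa-2D<j\le\kappa-D}\psi\Big(\frac{4(\mu-\mu_j)}{a_j}\Big)\,\xi_j^T(\mu-\mu_j).$$

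The support of the $j$th bump contains no design iterate other than $\mu_j$. The first cutoff equals one near $\mu_j$ for $j>\kappa-2D$, and it vanishes near the earlier designs. With (12), this proves (13). By scaling, the derivatives of $h_k$ and $g_k$ of order $l\le3$ are $O(R'^{\,3-l})$, as required.

### B.4. Realization by the quadrature rule in cases (a) and (c)

Choose $V_1>\dots>V_M>\frac23V_1$ with $\sum_iV_i=\frac12$. For each $i$, take one element of volume $V_i$ with $E_e=(h_i,g_i)$, and two elements of volume $V_i/2$ with $E_e=-(h_i,g_i)$. Let $u\in\mathbb R^{1+m}$, take $\Phi=I$, and set
$$r_e=|\Omega_e|\big(u-(J,C)(\mu)-E_e(\mu)\big),\qquad(f_e,c_e)=|\Omega_e|\,u.$$
The functions $E_e$ cancel in the HDM, whose outputs are $J$ and $C$.

Let $\pi_i$ be the weighted volume of the $i$th large element, and let $\pi_i'$ be the total weighted volume of its two partners. The volume condition is $\sum_i(\pi_i+\pi_i')=1$. Under this condition,
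$$\tilde L-L=\sum_i(\pi_i-\pi_i')\phi_i .$$
Equations (2) for model $k$ say exactly that this function and its gradient vanish at $z_0,\dots,z_{k-1}$. In case (c), additional adjoints impose nothing further, because every $g_i$ is zero. By the triangular structure of (13), the equations are equivalent to $\pi_i=\pi_i'$ for $i<k$.

The linear program minimizes $\sum_i(\pi_i+2\pi_i')/V_i$. Per unit of weighted volume, a group $i<k$ costs $3/(2V_i)>1/V_k$. Every element in a group $i\ge k$ costs at least $1/V_k$, with equality only for the $k$th large element. The unique optimum is therefore $\pi_k=1$.

It follows that $\tilde L_k=L+\phi_k$. By (13), $z_k$ is a zero of $\tilde\chi_k$, and by Section B.1 it is the only one. Induction gives the prescribed iterates for $k\le M$. Later models are exact, so Assumption 1 holds throughout. This proves (a) and (c).

### B.5. Realization by Galerkin projection in case (b)

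Here $a_k/a_{k-1}=a_{k+2-D}^7\le R^7$. Define
$$X_k=\psi(\mu/R)\sqrt{a_ka_{k-1}}\;\nu,\qquad Y_k=\psi(\mu/R)\,\frac{W-\frac12W(z_k)\nu}{\sqrt{a_ka_{k-1}}}.$$
Both functions vanish at all $z_j$ with $j<k$, and $X_k(z_k)\ne0$. Their norms in $C^3(Z)$ are $O(R^{-3}\sqrt{a_k/a_{k-1}})=O(R^{1/2})$. The sum of these norms over $k$ is arbitrarily small for large $\Lambda$.

By (11), one of $X_k,Y_k$ is independent of $\theta$. Call it $U_k(\mu)$. Call the other $S_k(\mu,\theta)$, and note that it is affine in $\theta$. Set $U_0=1$ and $S_0=0$.

Use a single element, so that the volume condition forces $\rho=1$. For $u\in\mathbb R^{M+1}$, define $r$, $f$ and $c$ by
$$r=u-U(\mu),\qquad f-\theta^Tc=L(\mu,\theta)+S(\mu,\theta)^T\big(u-U(\mu)\big).$$
The HDM has state $U$, adjoint $S$ and Lagrangian $L$.

The two snapshots at $z_j$ are supported on coordinates $0,\dots,j$, and one of them has a nonzero $j$th coordinate. The snapshots at $z_0,\dots,z_{k-1}$ thus span exactly the coordinates $0,\dots,k-1$. With this basis,
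$$\tilde L_k=L-\sum_{i=k}^MX_iY_i .$$
The terms with $i>k$ have a double zero at $z_k$, so $\nabla\tilde L_k(z_k)=0$ by (12). By Section B.1, $z_k$ is the only zero of $\tilde\chi_k$. The models are uniformly bounded in $C^3$ and exact for $k>M$. This proves (b). ∎

## References

1. E. Arian, M. Fahl, E. W. Sachs. Trust-region proper orthogonal decomposition for flow control. ICASE Report 2000-25, 2000.
2. M. J. Zahr, C. Farhat. Progressive construction of a parametric reduced-order model for PDE-constrained optimization. *Int. J. Numer. Methods Eng.* 102, 2015.
3. T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization. *ESAIM: M2AN* 55, 2021.
4. M. Yano, A. T. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. *Comput. Methods Appl. Mech. Eng.* 344, 2019.
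5. T. Wen, M. J. Zahr. A globally convergent method to accelerate large-scale optimization using on-the-fly model hyperreduction: application to shape optimization. *J. Comput. Phys.* 484, 2023.
6. T. Wen, M. J. Zahr. An augmented Lagrangian trust-region method with inexact gradient evaluations to accelerate constrained optimization problems using model hyperreduction. arXiv:2405.14827, 2024.
7. J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.
8. A. Griewank, S. Schlenkrich, A. Walther. A quasi-Newton method with optimal r-order without independence assumption. MATHEON preprint, 2006.
9. A. Griewank, A. Walther. On constrained optimization by adjoint based quasi-Newton methods. *Optim. Methods Softw.* 17, 2002.
10. F. Kangal, K. Meerbergen, E. Mengi, W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM J. Matrix Anal. Appl.* 39, 2018.
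11. D. Kressner, D. Lu, B. Vandereycken. Subspace acceleration for the Crawford number and related eigenvalue optimization problems. *SIAM J. Matrix Anal. Appl.* 39, 2018.
12. J. Nocedal, M. L. Overton. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.* 22, 1985.
13. A. F. Izmailov, M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems.* Springer, 2014.
14. R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
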